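\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\title{A short proof of the explicit solution formula for a class of quadratic
BSDEJs driven by affine Volterra processes with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Dro and Gnabeyeu that builds a solution of a quadratic
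backward stochastic differential equation with jumps (BSDEJ), driven by an affine
Volterra process, from a continuous solution of a Riccati--Volterra equation. We
give a short proof by reduction to a linear equation with deterministic
coefficients. It uses the It\^o isometry, the Riesz representation theorem, the
ordinary Fubini theorem and one integration by parts, and it covers any
square-integrable kernel and any state process with bounded first moment. The
original statement needs two corrections, which we justify by counterexamples.
First, its discount rate must be changed when the coefficient of $Y$ in the
generator depends on the jump integrand; otherwise the formula holds as printed.
Second, its uniqueness assertion is false. Under non-degeneracy and integrability
conditions, we show that uniqueness for the Riccati--Volterra equation does give
uniqueness among solutions whose martingale part is the integral of a continuous
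deterministic function against the noise of the state process.
\end{abstract}

\tableofcontents

\section{Introduction}

Backward stochastic differential equations (BSDEs) are well posed for Lipschitz
generators \citep{PP90}, and for suitably regular quadratic generators with
bounded terminal values \citep{K00}. Formulas for their solutions are much rarer.
Linear equations are solved by an integrating factor \citep{EPQ97}. For quadratic
ones, \citet{R14} found a large family of generators, depending on an affine Markov
process, for which an affine ansatz leads to a Riccati ordinary differential
equation.

\medskip\noindent
Rough volatility models replace the Markov process by an affine Volterra process,
which in general is not a semimartingale. The Riccati equation then becomes a
Volterra equation. This was shown for Fourier--Laplace transforms by
\citet{ALP19} and, with jumps, by \citet{BLP24}, and for the BSDE of the Markowitz
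problem by \citet{AMP21}. The main theorem of \citet[Theorem~3.3]{DG26}, a paper
that we call [DG] below, carries generators of Richter's type over to affine
Volterra processes with jumps. Its proof differentiates an integral of the forward
curve in which both the lower limit and the integrand depend on time. It then
invokes the stochastic Fubini theorem of \citet{V12}, expands the drift, regroups
it into the ten terms of the generator, and checks integrability by a growth
estimate.

\medskip\noindent
The purpose of this paper is a simpler proof. On the proposed integrands $(Z,U)$,
the generator is an affine function of $(X,Y)$ with deterministic coefficients. It
is therefore enough to solve a \emph{linear} BSDE, with no $Z$ or $U$ in its
generator. That equation amounts to one identity between random variables. When we
take expectations on an arbitrary event, the driving noise is replaced by a
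deterministic function, and the identity becomes the ordinary Fubini theorem. The
forward curve is never differentiated, no stochastic Fubini theorem is quoted, and
the form of the generator is used in a single substitution. The assumptions of
[DG] that the kernel is diagonal, positive, completely monotone and regular are
not needed.

\medskip\noindent
The theorem of [DG] cannot be proved word for word, because two parts of it are
false. Our results relate to it as follows.
\begin{itemize}
\item \emph{The formula.} Theorem~\ref{thm:main} gives the explicit solution for
the whole class of generators of [DG], assuming, as they do, a continuous solution
of the Riccati--Volterra equation. If the coefficient $g_y$ in \eqref{eq:f} does
not depend on the jump variable, our equation and our formula are exactly theirs.
Otherwise a discount factor is missing from their argument of $g_y$, and
Example~\ref{ex:rate} shows that it has to be inserted.
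\item \emph{Uniqueness.} It is asserted in [DG], without an argument, that there is
only one solution with c\`adl\`ag $Y$ and square-integrable $(Z,U)$. This fails for
the generator $z^2/2$ (Example~\ref{ex:quad}). Under their hypotheses it can even
fail among bounded triples (Example~\ref{ex:jump}). In its place,
Proposition~\ref{prop:unique} proves uniqueness in a smaller class, under a
non-degeneracy condition.
\end{itemize}

\noindent
The formula is due to [DG], and the observation that the generator is affine along
the ansatz underlies Richter's method of equating coefficients. Identities such as
\eqref{eq:dual} are the common core of the Volterra papers cited above, where they
come from the stochastic Fubini theorem. It is also known that Fubini identities
follow from the continuity of the stochastic integral as a linear operator; see
\citet{Ro16}. Our contribution is the reduction of the theorem to one elementary
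instance of this principle, together with the corrections.

\medskip\noindent
\textbf{Organization of the Work.} Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:main} treats the linear case, deduces the main theorem, and proves
the restricted uniqueness result. Section~\ref{sec:examples} contains the
counterexamples, on which the proofs do not depend.

\section{Notations and preliminaries on affine Volterra processes with jumps}
\label{sec:prelim}

\subsection{Notations}

$\bullet$ We fix $T>0$, $d\ge1$ and a filtered probability space
$(\Omega,\cF,(\cF_t)_{t\le T},\P)$ satisfying the usual conditions. The symbol
$|\cdot|$ is the Euclidean norm or the associated operator norm.

\smallskip\noindent
$\bullet$ $L^1$, $L^2$ and $\mathcal C$ are the spaces of integrable,
square-integrable and continuous \emph{deterministic} functions on $[0,T]$, with
scalar, vector or matrix values according to context.

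\smallskip\noindent
$\bullet$ For a $d\times d$ kernel $K\in L^2$ and an $\R^d$-valued function $G$, we
put
\[
(K^*G)(t)=\int_t^T K(s-t)^\top G(s)\,ds .
\]
As a time-reversed convolution, $K^*$ maps $L^1$ into $L^2$ and $L^2$ into
$\mathcal C$.

\subsection{The state process and the BSDEJ}

Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an integer-valued random
measure with marks in a Polish space $E$ and compensator $\pi(X_t,de)\,dt$, where
$\pi(x,\cdot)=\nu_0+\sum_{i=1}^d x_i\nu_i$ for finite positive measures $\nu_k$.
Write $\tilde N$ for the compensated measure. The state process $X$ satisfies
\begin{equation}\label{eq:X}
X_s=\xi_0(s)+\int_0^sK(s-r)\,dL_r\qquad\text{a.s., for a.e. }s\in[0,T],
\end{equation}
where $L_0=M_0=0$ and
\[
dL_t=DX_t\,dt+dM_t,\qquad
dM_t=\sigma(t)\sqrt{\diag(X_t)}\,dW_t+\int_E\eta(e)\,\tilde N(dt,de).
\]
Here $D\in\R^{d\times d}$, and the input curve $\xi_0$ is
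$\cF_0\otimes\mathcal B([0,T])$-measurable. As in [DG], it absorbs the
deterministic part of the drift. The following assumption, which is weaker than
those of [DG], is in force throughout.

\begin{Assumption}\label{ass}
The kernel $K$ belongs to $L^2$, the function
$\sigma=\diag(\sigma_1,\dots,\sigma_d)$ is Borel and bounded, and
$\eta:E\to\R^d$ satisfies $\int_E|\eta|^2d\nu_k<\infty$ for $0\le k\le d$. The
process $X$ is predictable and $\R_+^d$-valued, with
$\sup_{t\le T}\E|X_t|<\infty$. (A c\`adl\`ag solution is replaced by its left
limits.)
\end{Assumption}

To an $\R^d$-valued $h\in L^2$ we attach the predictable integrands
\begin{equation}\label{eq:ZU}
Z^h_t=\sqrt{\diag(X_t)}\,\sigma(t)h(t),\qquad U^h_t(e)=h(t)^\top\eta(e),
\end{equation}
so that $h(t)^\top dM_t=(Z^h_t)^\top dW_t+\int_EU^h_t(e)\tilde N(dt,de)$. By the
It\^o isometry and Assumption~\ref{ass},
\begin{equation}\label{eq:iso}
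\E\Big|\int_0^Th^\top dM\Big|^2
=\E\int_0^T\Big(|Z^h_t|^2+\int_E|U^h_t(e)|^2\pi(X_t,de)\Big)dt\le C\|h\|_{L^2}^2 .
\end{equation}
Adding the drift, we get
\begin{equation}\label{eq:bound}
\E\Big|\int_0^Th^\top dL\Big|\le C'\|h\|_{L^2}.
\end{equation}
The adjusted forward curve, written $g_t(s)$ in [DG], is
\begin{equation}\label{eq:forward}
\xi_t(s)=\xi_0(s)+\int_0^tK(s-r)\,dL_r,\qquad t\le s\le T .
\end{equation}
For fixed $t$, the integral is continuous in $s$ with values in $L^1(\P)$, by
\eqref{eq:bound}. We may therefore take $\xi_t(\cdot)$ to be
$\cF_t\otimes\mathcal B([t,T])$-measurable.

Given $\Theta\in\R^d$ and $\Xi\in\R$, set $H=\Xi+\int_0^T\Theta^\top X_s\,ds$. We
study the BSDEJ
\begin{equation}\label{eq:bsde}
Y_t=H+\int_t^Tf(s,X_s,Y_s,Z_s,U_s)\,ds-\int_t^TZ_s^\top dW_s
-\int_t^T\!\!\int_EU_s(e)\,\tilde N(ds,de),
\end{equation}
with the notion of solution of [DG, Definition~2.2].

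\begin{Definition}\label{def:sol}
A triple $(Y,Z,U)$ is a solution if $Y$ is adapted and c\`adl\`ag, $Z$ and $U$ are
predictable with $\E\int_0^T(|Z_t|^2+\int_E|U_t(e)|^2\pi(X_t,de))\,dt<\infty$, and,
almost surely, $\int_0^T|f(s,X_s,Y_s,Z_s,U_s)|\,ds<\infty$ and \eqref{eq:bsde}
holds for all $t\in[0,T]$.
\end{Definition}

\section{Explicit solutions to the quadratic BSDEJ}\label{sec:main}

The generators considered in [DG] are
\begin{equation}\label{eq:f}
\begin{aligned}
f(t,x,y,z,u)={}&\sum_{i=1}^d\Big(c^i_{zz}z_i^2+c^i_{z\sqrt x}\,z_i\sqrt{x_i}
+x_i\int_Eg_\nu\,d\nu_i\Big)+c_x^\top x+c_yy+c\\
&+\int_E\Big(\sum_{i=1}^dg^i_{z\sqrt x}\,z_i\sqrt{x_i}+g_x^\top x+g_yy+g\Big)d\nu_0 .
\end{aligned}
\end{equation}
Here $u$ is a real function on $E$. The $c$-coefficients are evaluated at $t$ and
the $g$-coefficients at $(t,u(e))$. We only require them to be Borel.

\subsection{The linear case: A duality argument}

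Let $\alpha,\gamma\in L^1$ be real-valued and $\beta\in L^1$ be $\R^d$-valued. For
an $\R^d$-valued $p\in\mathcal C$, define
\begin{equation}\label{eq:rhoG}
\rho(t)=\exp\int_0^t\alpha(s)\,ds,\qquad G=\rho(T)\Theta+\rho\,(\beta+D^\top p),
\end{equation}
and
\begin{equation}\label{eq:Y}
Y_t=\frac{\rho(T)}{\rho(t)}\Big(\Xi+\int_0^t\Theta^\top X_s\,ds\Big)
+\frac1{\rho(t)}\int_t^T\big(G(s)^\top\xi_t(s)+\rho(s)\gamma(s)\big)\,ds .
\end{equation}

\begin{Proposition}\label{prop:linear}
If $\rho p=K^*G$, then $Y$ has an adapted c\`adl\`ag version, and $(Y,Z^p,U^p)$
solves \eqref{eq:bsde} with the generator $\alpha(t)y+\beta(t)^\top x+\gamma(t)$.
\end{Proposition}

\begin{proof}
\textsc{Step 1} (\emph{Duality}). We claim that for each $t$, almost surely,
\begin{equation}\label{eq:dual}
\int_t^TG(s)^\top\big(X_s-\xi_t(s)\big)\,ds=\int_t^T(K^*G)^\top dL .
\end{equation}
For a.e.\ $s>t$ we have $X_s-\xi_t(s)=\int_t^sK(s-r)\,dL_r$, which is bounded in
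$L^1(\P)$ by \eqref{eq:bound}. Since $G\in L^1$, both sides of \eqref{eq:dual} are
integrable and \eqref{eq:Y} is well defined. Fix $A\in\cF$. By \eqref{eq:bound} and
the Riesz representation theorem, there is $\ell\in L^2$ with
$\E[\one_A\int_0^Th^\top dL]=\int_0^Th^\top\ell\,dr$ for all $h\in L^2$. The
expectations on $A$ of the two sides of \eqref{eq:dual} are thus
\[
\int_t^T\!\!\int_t^sG(s)^\top K(s-r)\ell(r)\,dr\,ds
\qquad\text{and}\qquad
\int_t^T\!\!\int_r^TG(s)^\top K(s-r)\ell(r)\,ds\,dr .
\]
These integrals converge absolutely, with bound
$\|G\|_{L^1}\|K\|_{L^2}\|\ell\|_{L^2}$, so they are equal by Fubini's theorem. As
$A$ is arbitrary, \eqref{eq:dual} follows.

\smallskip\noindent
\textsc{Step 2} (\emph{Discounting}). Insert $K^*G=\rho p$ and $dL=DX\,ds+dM$ in
\eqref{eq:dual}. The terms containing $D$ cancel, leaving
\[
\int_t^TG(s)^\top\xi_t(s)\,ds
=\int_t^T\big(\rho(T)\Theta+\rho\beta\big)^\top X\,ds-\int_t^T\rho\,p^\top dM .
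\]
Hence \eqref{eq:Y} reads
\begin{equation}\label{eq:disc}
\rho(t)Y_t=\rho(T)H+\int_t^T\rho\,(\beta^\top X+\gamma)\,ds-\int_t^T\rho\,p^\top dM .
\end{equation}
By \eqref{eq:Y}, $Y$ is adapted. By \eqref{eq:disc}, it has a version that is a
c\`adl\`ag semimartingale with $Y_T=H$. Integration by parts against the
deterministic function $1/\rho$ gives
\[
dY=-(\alpha Y+\beta^\top X+\gamma)\,dt+p^\top dM .
\]
The drift is a.s.\ integrable, because $Y$ has bounded paths and
$\E\int_0^T|\beta||X|\,dt<\infty$. The pair $(Z^p,U^p)$ is square-integrable by
\eqref{eq:iso}.
\end{proof}

\subsection{General case and main result: A reduction to the linear case}

For $p\in\mathcal C$, evaluate the $g$-coefficients at $(t,p(t)^\top\eta(e))$ and set
\begin{equation}\label{eq:coef}
\begin{gathered}
\alpha_p=c_y+\int_Eg_y\,d\nu_0,\qquad\gamma_p=c+\int_Eg\,d\nu_0,\\
\beta^i_p=c^i_{zz}(\sigma_ip_i)^2+c^i_{z\sqrt x}\,\sigma_ip_i+c_x^i
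+\int_Eg_\nu\,d\nu_i+\int_E\big(g^i_{z\sqrt x}\,\sigma_ip_i+g_x^i\big)\,d\nu_0 .
\end{gathered}
\end{equation}
We call $p$ \emph{admissible} if these integrals converge absolutely for a.e.\ $t$
and $\alpha_p,\beta_p,\gamma_p\in L^1$. In that case, let $\rho_p$, $G_p$ and $Y^p$
be given by \eqref{eq:rhoG} and \eqref{eq:Y} with
$(\alpha,\beta,\gamma)=(\alpha_p,\beta_p,\gamma_p)$.

\begin{Theorem}[Explicit solution]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $p\in\mathcal C$ be an admissible solution of
the Riccati--Volterra equation
\begin{equation}\label{eq:riccati}
\rho_p(t)\,p(t)=\int_t^TK(s-t)^\top G_p(s)\,ds,\qquad0\le t\le T .
\end{equation}
Then $(Y^p,Z^p,U^p)$, with $Y^p$ taken c\`adl\`ag, solves the BSDEJ \eqref{eq:bsde}
with generator \eqref{eq:f}.
\end{Theorem}

\noindent\textbf{Remark} (Comparison with the statement in [DG]).

\noindent 1. The unknown of [DG] is $\psi(T-t)=\rho_p(t)p(t)$. For their diagonal
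kernels, \eqref{eq:riccati} reads $\psi(t)=\int_0^tK(t-s)G_p(T-s)\,ds$.
Substituting $p(s)=\psi(T-s)/\rho_p(s)$ in $G_p(s)$ gives their
$G(s,\psi(T-s))$, with the exponentials evaluated along $\psi$, as in their proof.
Their function $\phi$ is
$\rho_p(t)^{-1}\big(\rho_p(T)\Xi+\int_t^T\rho_p\gamma_p\,ds\big)$, and their triple
is \eqref{eq:Y}, \eqref{eq:ZU}. There is one difference. In place of $\alpha_p$
they use the rate
\begin{equation}\label{eq:cbar}
\bar c_y(t)=c_y(t)+\int_Eg_y\big(t,\psi(T-t)^\top\eta(e)\big)\,\nu_0(de),
\end{equation}
which lacks the factor $1/\rho_p(t)$ inside $g_y$. The two rates agree when $g_y$
does not depend on its second argument.

\smallskip\noindent 2. Admissibility is implicit in [DG]. The functions $\alpha_p$
and $\gamma_p$ must be integrable for the exponentials and $\phi$ to be defined.
Their scalar kernels are bounded below by a positive constant on $(0,T]$, so the
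existence of the integral defining $\psi(T)$ forces $G_p\in L^1$, and hence
$\beta_p\in L^1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Putting $z_i=\sigma_ip_i\sqrt{x_i}$ and $u=p^\top\eta$ in \eqref{eq:f} gives, for
a.e.\ $t$ and all $y$,
\begin{equation}\label{eq:affine}
f(t,X_t,y,Z^p_t,U^p_t)=\alpha_p(t)\,y+\beta_p(t)^\top X_t+\gamma_p(t).
\end{equation}
Equation \eqref{eq:riccati} is the hypothesis of Proposition~\ref{prop:linear} for
these coefficients. So the triple solves the linear equation, and by
\eqref{eq:affine} it solves \eqref{eq:bsde} with generator \eqref{eq:f}.
\end{proof}

\subsection{A converse: Uniqueness for deterministic integrands}

We have not used the hypothesis of [DG] that the Riccati--Volterra equation has
only one solution. The next result draws a valid conclusion from it. A converse of
a similar kind, for cumulant generating functions, is in \citet{GK19}.

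\begin{Proposition}\label{prop:unique}
Suppose, in addition to Assumption~\ref{ass}, that $\E X^i_t>0$ for every $i$ and
a.e.\ $t$. Let $(Y,Z^q,U^q)$ solve \eqref{eq:bsde} with generator \eqref{eq:f},
where $q\in\mathcal C$ is admissible and $\beta_q\in L^2$. Then this triple equals
$(Y^p,Z^p,U^p)$, up to null sets, for some admissible solution $p$ of
\eqref{eq:riccati}. In particular, if \eqref{eq:riccati} has a unique admissible
solution, every such triple is the one in Theorem~\ref{thm:main}.
\end{Proposition}

The conditions on $q$ hold for every $q\in\mathcal C$ if, for instance, $\eta$ is
bounded and the coefficients in \eqref{eq:f} are jointly continuous.

\begin{proof}
Take $(\alpha,\beta,\gamma,\rho)=(\alpha_q,\beta_q,\gamma_q,\rho_q)$. Since
$\beta\in L^2$, the map $v\mapsto K^*(\rho(T)\Theta+\rho\beta+D^\top v)$ sends
$\mathcal C$ into itself. For the norm $\sup_te^{\lambda t}|v(t)|$, its Lipschitz
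constant is at most $|D|\int_0^Te^{-\lambda r}|K(r)|\,dr$, which is less than $1$
for large $\lambda$. Let $v$ be its fixed point and $p=v/\rho$.
Proposition~\ref{prop:linear} applies to $p$ and gives a process $\hat Y$
satisfying \eqref{eq:disc}. By \eqref{eq:affine} for $q$ and integration by parts,
$Y$ satisfies \eqref{eq:disc} with $q$ in place of $p$. Therefore
\[
\rho(t)(Y_t-\hat Y_t)=\int_t^T\rho\,(p-q)^\top dM .
\]
The left side is $\cF_t$-measurable, and the right side has zero conditional mean
given $\cF_t$. Thus both vanish and $Y=\hat Y$. Now take $t=0$ and apply
\eqref{eq:iso} to $h=\rho(p-q)$. Since $\E X^i_t>0$, we find that for a.e.\ $t$,
\[
\sigma(t)p(t)=\sigma(t)q(t),\qquad
p(t)^\top\eta=q(t)^\top\eta\quad\nu_k\text{-a.e.},\quad0\le k\le d .
\]
The integrands \eqref{eq:ZU} and the coefficients \eqref{eq:coef} depend only on
these quantities, so they agree a.e.\ for $p$ and $q$. Hence $p$ is admissible, the
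fixed point equation is \eqref{eq:riccati}, and $\hat Y=Y^p$.
\end{proof}

\section{Counterexamples: The two corrections are necessary}\label{sec:examples}

All three examples use $d=1$, $K=\sigma=\eta=1$, $D=0$, $E=\{1\}$,
$\nu_0=\delta_1$, $\nu_1=0$ and $\xi_0(s)=1+s$. Then $N$ is a standard Poisson
process, $u$ is a real number, and
\[
X_t=1+\int_0^t\sqrt{X_s}\,dW_s+N_t,\qquad\xi_t(s)=1+s+M_t=X_t+s-t .
\]
This is a Feller diffusion with unit upward jumps. It is non-negative and
c\`adl\`ag, with bounded moments of all orders, so the standing assumptions of [DG]
hold. We take $\Theta=\Xi=0$.

\subsection{Failure of uniqueness}

The first example is a special case of a known construction; see
\citet[Section~2.2]{AIP09} and \citet[Lemma~3.4]{FMW12}.

\begin{Example}[A smooth generator]\label{ex:quad}
Let $f=z^2/2$. The Riccati--Volterra equation is $p(t)=\frac12\int_t^Tp(s)^2ds$.
Its only continuous solution is $p=0$, which gives the triple $(0,0,0)$. For $t<T$,
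set
\[
R_t=1+\int_0^t\frac{dW_s}{\sqrt{T-s}}-\frac12\int_0^t\frac{ds}{T-s},\qquad
\tau=T\wedge\inf\{t<T:R_t=0\},\qquad Z_t=\frac{\one_{\{t\le\tau\}}}{\sqrt{T-t}},
\]
and let $Z_T=0$. For $t<T$ we have
$0\le\E R_{t\wedge\tau}=1-\frac12\E\int_0^tZ_s^2\,ds$, so
$\E\int_0^TZ_s^2\,ds\le2$. As $\int_0^TZ_s^2\,ds=\infty$ on $\{\tau=T\}$, it
follows that $\tau<T$ a.s. Then $Y_t=R_{t\wedge\tau}$ is continuous, $Y_T=0$, and
$dY=-\frac12Z^2dt+Z\,dW$. So $(Y,Z,0)$ is a second solution in the sense of
Definition~\ref{def:sol}, with $Y_0=1$.
\end{Example}

Stronger integrability requirements alone cannot repair the statement, because the
$g$-coefficients need not be Lipschitz in $u$. The next example places Peano's
non-uniqueness example before the first jump. The reduction to an ordinary
differential equation between jumps is as in \citet{CFJ16}.

\begin{Example}[Two bounded solutions]\label{ex:jump}
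Let $f=g(u)=2\sqrt{|u|}-u$. The Riccati--Volterra equation reads $p=0$, and again
gives $(0,0,0)$. Let $\tau$ be the first jump time of $N$, and set
\[
Y_t=(T-t)^2\one_{\{t<\tau\}},\qquad Z_t=0,\qquad U_t=-(T-t)^2\one_{\{t\le\tau\}} .
\]
Then $Y_T=0$ and $dY=-2\sqrt{|U|}\,dt+U\,dN=-g(U)\,dt+U\,d\tilde N$. This is a
second solution, and all its components are bounded.
\end{Example}

\subsection{Failure of the formula with the uncorrected rate}

\begin{Example}\label{ex:rate}
Let $T=2$ and $f=a(t)\,u\,y+b(t)\,x$, with $a$ and $b$ continuous. Assume that
$a\not\equiv0$ is supported in $[0,1]$ with integral $0$, and that $b\ge0$ is
supported in $[1,2]$ with integral $1$. With the rate \eqref{eq:cbar}, the equation
of [DG] is
\[
\psi(2-t)=\int_t^2b(s)\exp\Big(\int_0^sa(r)\psi(2-r)\,dr\Big)ds .
\]
For any solution, $\psi(2-t)$ is constant for $t\in[0,1]$, so the exponent vanishes
on the support of $b$. The unique solution is therefore $\psi(2-t)=\int_t^2b(s)\,ds$.
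(The same is true if $\psi(2-r)$ is frozen at $\psi(2-s)$ in the exponent, which is
the other possible reading of their definition of $G$.)

Put $A(t)=\int_0^ta(r)\,dr$. For $t\in[0,1]$, the formula of [DG] gives
\[
Y_t=e^{-A(t)}\int_1^2b(s)\,\xi_t(s)\,ds>0,\qquad U_t=e^{-A(t)} .
\]
The integral is a constant plus $M_t$, so $Y$ has drift $-aY$. The BSDEJ requires
the drift $-aUY=-ae^{-A}Y$. Equality would force $aA=\frac12(A^2)'$ to vanish on
$[0,1]$, and hence $a\equiv0$. So this triple is not a solution. By contrast,
\eqref{eq:riccati} here becomes $p'=-ap^2-b$ with $p(2)=0$. If $A>-1$, it yields a
solution of the BSDEJ with $U=1/(1+A)$ on $[0,1]$.
\end{Example}

\medskip\noindent
\textbf{Remark and conclusion.} The Riccati--Volterra equation is the linear
relation $\rho p=K^*G$, imposed on the coefficients that $p$ itself produces. As in
[DG], its solvability is a hypothesis, which we do not study. The generator in their
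mean-variance application has $g_y=0$, so Theorem~\ref{thm:main} gives the triple
used there without change.

\end{document}
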